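# Restricted Denominators in Generalized Rational Approximation: Sharp Orders and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

Uniform approximation on $[0,1]^d$ by quotients $P/Q$ is considered, where $P$ and $Q$ range over two optimally chosen $n$-dimensional spaces and $\eta\le Q\le1$. The functions to be approximated form the unit ball of a Sobolev or Besov space of smoothness $s$ in $L_p$, with $1\le p<2$ and $s>d/p$. If $s/d>2/p-1/2$, it is proven that the worst-case error has exact order $n^{-s/d}(1+\eta n^{1/p-1/2})$, uniformly in $n$ and $\eta$. Thus a polynomially small $\eta$ gives the optimal order $n^{-s/d}$. If $s/d<2/p-1/2$, no power of $n$ suffices, however the spaces are chosen. The least value of $\log(1/\eta)$ that gives the optimal order is then of order $\log n\,\log\log n$. At the threshold itself, the optimal error exponent is shown to be attained with a polynomially small $\eta$.

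## 1. Introduction

The generalized rational functions of Cheney and Loeb [4] form a nonlinear family in which nearly best uniform approximations to finite data can be found by linear programming, in any number of variables (see [2, 8]). In computation the denominators must be kept away from zero. Kaufman and Taylor [14] studied this restriction, and Kaufman, McCormick, and Taylor [13] built a condition $Q\ge\eta$ into their adaptive differential-correction algorithm. They needed it for their convergence and discretization theorems, and they expected it to be inactive in most examples when $\eta$ is small. Bounds on the denominator are used in [17] to control conditioning. On the other hand, the denominators of good ordinary rational approximations can vary over many orders of magnitude, a difficulty which is handled in [9] by adaptive bases. One would therefore like to know how much accuracy the restriction costs, and whether a better choice of the two spaces can remove the cost.

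For the unit ball of $W_p^s([0,1]^d)$ with $1\le p<2$ and $s>d/p$, there are two classical standards of comparison. The best $n$-dimensional linear spaces give a uniform error of order $n^{-s/d+1/p-1/2}$, a result which goes back to Kashin [11]. Adaptive piecewise polynomials give the smaller order $n^{-s/d}$ (Birman and Solomyak [3]), as do ordinary rational functions when $d=1$ (see [6, 16]). We know of no earlier estimate of what can be achieved between these two orders under a given bound on the denominators.

In what follows, we shall study the least worst-case error $\rho_n(\eta)$ obtainable with $n$-dimensional numerator and denominator spaces and $\eta\le Q\le1$. When $s/d>2/p-1/2$, we find that
$$\rho_n(\eta)\asymp n^{-s/d}+\eta\,n^{-s/d+1/p-1/2}.$$
The denominator thus improves on the best linear approximation by the factor $\eta$, until the nonlinear order is reached. When $1/p<s/d<2/p-1/2$, the behavior is quite different. For $n\ge2$ and $\theta\ge0$ we prove that
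$$c\,(\log n)^{-C}n^{\exp(-C(1+\theta))}\le n^{s/d}\rho_n(n^{-\theta})\le C\,n^{C\exp(-c\theta)}.$$
Hence every polynomial bound on $\max Q/\min Q$ costs a power of $n$ in accuracy, and the optimal order requires this ratio to be $n^{\Theta(\log\log n)}$. The lower estimate is our main result. We construct a function with nested plateaus, each carrying a sparse set of small peaks, and show that the denominator must drop by a fixed power of $n$ from each plateau to the next.

## 2. Notation and Description of the Problem

Let $\Omega=[0,1]^d$, $1\le p<2$, and $s>d/p$. Let $\mathscr F$ be the unit ball of $B^s_{p,q}(\Omega)$, where $1\le q\le\infty$, or of $W_p^s(\Omega)$ if $s$ is an integer. We write $\|\cdot\|_*$ for the norm of this space and set
$$a=\frac1p-\frac12,\qquad b=\frac sd-\frac1p .$$
Then $0<a\le1/2$, $b>0$, and $s/d=a+b+1/2$. The threshold $s/d=2/p-1/2$ is the case $b=a$. For $0<\eta\le1$, define
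$$\rho_n(\eta)=\inf_{\mathscr P,\mathscr Q}\ \sup_{f\in\mathscr F}\ \inf\{\|f-P/Q\|_\infty: P\in\mathscr P,\ Q\in\mathscr Q,\ \eta\le Q\le1\text{ on }\Omega\},$$
where $\mathscr P$ and $\mathscr Q$ run over the subspaces of $C(\Omega)$ of dimension at most $n$. Thus $\rho_n(1)$ is the Kolmogorov width. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\mathscr F$, and $\asymp$ means two-sided estimates with such constants.

The quantity $\rho_n(\eta)$ is bounded, nonincreasing in $n$, and nondecreasing in $\eta$. In the upper estimates it will therefore suffice to take $n=2^{Jd}$, $J\ge1$, and to construct spaces of dimension at most $Cn$.

Let $\mathscr D_j$ be the set of closed dyadic cubes of side $2^{-j}$ in $\Omega$, and fix an integer $r>s+1$. Let $S_j$ be the space of continuous functions which are polynomials of coordinate degree at most $r$ on each cube of $\mathscr D_j$. We identify an element of $S_j$ with its vector of values at the *nodes* $Z_j=\Omega\cap(r2^j)^{-1}\mathbb Z^d$. On each cube of $\mathscr D_j$, its norm is at most $C$ times its largest absolute nodal value there.

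We shall use four known facts.

**(A)** Every $f\in\mathscr F$ is a uniformly convergent sum $\sum_{j\ge0}f_j$, where $f_j\in S_j$ has coordinate degree at most $r-1$ and
$$\Big(\sum_{K\in\mathscr D_j}\|f_j\|_{C(K)}^p\Big)^{1/p}\le C2^{-jdb}.$$
This is the spline decomposition of [7], which gives $\|f_j\|_p\le C2^{-js}$, combined with the equivalence of norms on polynomials.

**(B)** Fix a smooth $\phi$ which equals 1 on $[0,1/2]^d$ and has support in $(-1/4,3/4)^d$. For $K=y+[0,2^{-j}]^d\in\mathscr D_j$, put $\phi_K(x)=\phi(2^j(x-y))$. For fixed $j$ these functions have disjoint supports. If $\mathscr T\subseteq\mathscr D_j$ and $|c_K|\le1$, then
$$\Big\|\sum_{K\in\mathscr T}c_K\phi_K\Big\|_*\le C2^{jdb}|\mathscr T|^{1/p}.$$
This follows by scaling and by interpolation between $L_p$ and $W_p^r$.

**(C)** (Kashin [11], Garnaev and Gluskin [10].) For positive integers $m$ and $N$, there is a subspace $E\subseteq\mathbb R^N$ of codimension at most $Cm\log(2+N/m)$ on which $2\sqrt m\,\|z\|_2\le\|z\|_1$.

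**(D)** (Matrix Chernoff inequalities, [19, Theorem 1.1].) Let $S$ be a finite sum of independent random positive semidefinite $D\times D$ matrices, each of norm at most $\omega$. Suppose its expectation is $\tau$ times the identity, where $0<\tau\le1/11$. Then
$$\Pr\{\lambda_{\min}(S)\le\tau/2\}\le De^{-\tau/(8\omega)},\qquad \Pr\{\lambda_{\max}(S)\ge1/2\}\le D\,2^{-1/(2\omega)}.$$

## 3. Error Estimates and Related Results

We begin with a consequence of (C). It is the dual form of an argument familiar in compressed sensing (see [12]).

**Lemma 1.** *For positive integers $m$ and $N$, there is a subspace $\mathscr A\subseteq\mathbb R^N$ of dimension at most $Cm\log(2+N/m)$ with the following property. For every $y\in\mathbb R^N$ and every set $T$ of at most $m$ indices, some $u\in\mathscr A$ satisfies $u=y$ on $T$ and $\|u-y\|_\infty\le\|y\|_2/\sqrt m$.*

*Proof.* Take $\mathscr A=E^\perp$, with $E$ as in (C). For $z\in E$ we have
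$$2\sqrt m\|z\|_2\le\|z\|_1\le\sqrt m\|z\|_2+\sum_{i\notin T}|z_i|,$$
so that $|\langle y,z\rangle|\le m^{-1/2}\|y\|_2\sum_{i\notin T}|z_i|$. By the Hahn–Banach theorem, there is a vector $w$ which vanishes on $T$, satisfies $\|w\|_\infty\le m^{-1/2}\|y\|_2$, and has $\langle w,z\rangle=\langle y,z\rangle$ for all $z\in E$. Put $u=y-w$. ∎

**Theorem 2.** (i) *For all $n\ge1$ and $0<\eta\le1$,*
$$\rho_n(\eta)\ge c\max(n^{-s/d},\ \eta n^{-b-1/2}).$$

(ii) *Suppose $0<\nu\le a$ and $\nu<b$. If $n^{-\nu}\le\eta\le1$, then $\rho_n(\eta)\le C\eta n^{-b-1/2}$, where $C$ may also depend on $\nu$.*

*In particular, if $b>a$, then $\rho_n(\eta)\asymp n^{-s/d}(1+\eta n^a)$ for all $n\ge1$ and $0<\eta\le1$.*

*Proof.* (i) Let $j$ be the least integer with $2^{jd}\ge2n$. Choose $2n$ cubes of $\mathscr D_j$, with bumps $\phi_i$ and lower corners $x_i$, so that $\phi_i(x_k)=\delta_{ik}$.

There are numbers $\lambda_i$, not all zero, with $\sum\lambda_iP(x_i)=0$ for all $P\in\mathscr P$. By (B), the function $f=cn^{-s/d}\sum(\operatorname{sign}\lambda_i)\phi_i$ lies in $\mathscr F$. An error smaller than $cn^{-s/d}$ would force $\sum\lambda_iP(x_i)>0$. This gives the first bound.

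For the second we use a standard rank inequality (cf. [1]). With $H=cn^{-b}$, each $H\phi_i$ lies in $\mathscr F$. Suppose $P_i/Q_i$ approximates it with error at most $\varepsilon\le H/2$. Then $P_i(x_i)\ge\eta H/2$, and $|P_i(x_k)|\le\varepsilon$ for $k\ne i$. The matrix $(P_i(x_k)/P_i(x_i))$ has trace $2n$ and rank at most $n$. The square of its trace is at most its rank times the sum of the squares of its entries. Hence
$$4n^2\le n\big(2n+4n^2(2\varepsilon/(\eta H))^2\big),$$
and $\varepsilon\ge c\eta Hn^{-1/2}$.

(ii) We treat the dyadic levels separately, as in Maiorov's method [15]. Let $n=2^{Jd}$ and $m_i=2^{id}$. Choose $\nu<\beta<\beta'<b$, and then $\delta>0$ so small that
$$\delta\le\beta/\nu-1,\qquad \delta<2(\beta'-\beta),\qquad \delta(\nu+1/2)\le b .$$
Let $\mathscr Q$ be the space of continuous piecewise multilinear functions on $\mathscr D_J$. Given $f\in\mathscr F$ and $K\in\mathscr D_J$, define $t_K\ge0$ by
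$$t_K^p=c\,n^{bp}\sum_{i\ge1}m_i^{\beta'p}\sum_{K'\in\mathscr D_{J+i},\,K'\subseteq K}\|f_{J+i}\|^p_{C(K')}.$$
By (A), we may fix $c$ so that $\sum_K t_K^p\le1$. Put $q_K=\min(1,\eta t_K^{p/2-1})$, with $q_K=1$ if $t_K=0$. Let $Q\in\mathscr Q$ take the value $\min_{K\ni v}q_K$ at each vertex $v$. Then $\eta\le Q\le1$, $Q\le q_K$ on $K$, and $\sum q_K^2t_K^2\le\eta^2$. Since $p<2$, the nodal vector $y_i$ of $Qf_{J+i}\in S_{J+i}$ satisfies
$$\|y_i\|_2\le Cn^{-b}m_i^{-\beta'}\Big(\sum_K q_K^2t_K^2\Big)^{1/2}\le C\eta n^{-b}m_i^{-\beta'}. \tag{1}$$

Call $K\in\mathscr D_J$ *$i$-low* if $\min_KQ<m_i^{-\beta}$. Such a cube meets a cube $K^*\in\mathscr D_J$ with $q_{K^*}<m_i^{-\beta}$, and therefore with $t_{K^*}^p>(\eta m_i^\beta)^{1/a}$. This is possible only if $\eta m_i^\beta<1$, and then the number of such $K^*$ is at most
$$(\eta m_i^\beta)^{-1/a}\le(\eta m_i^\beta)^{-1/\nu}\le nm_i^{-\beta/\nu}.$$
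Consequently, the $i$-low cubes contain at most $Cnm_i^{-\delta}$ nodes of $Z_{J+i}$.

For each $i\ge1$ with $m_i^\delta\le n$, let $\mathscr A_i\subseteq S_{J+i}$ be given by Lemma 1 with $m=\lceil Cnm_i^{-\delta}\rceil$. Its dimension is at most $Cnm_i^{-\delta}i$. Thus $\mathscr P=S_J+\sum\mathscr A_i$ has dimension at most $Cn$, and it does not depend on $f$.

By Lemma 1 and (1), some $P_i\in\mathscr A_i$ equals $Qf_{J+i}$ on the $i$-low cubes and differs from it elsewhere by at most $C\eta n^{-b-1/2}m_i^{-\beta'+\delta/2}$. Hence
$$\|f_{J+i}-P_i/Q\|_\infty\le C\eta n^{-b-1/2}m_i^{-(\beta'-\beta-\delta/2)}.$$
The levels with $m_i^\delta>n$ contribute at most $Cn^{-b-b/\delta}\le C\eta n^{-b-1/2}$ to $f$. Therefore $P=Q\sum_{j\le J}f_j+\sum P_i$, which lies in $\mathscr P$, gives the required estimate.

The last assertion follows on taking $\nu=a$ and using monotonicity for $\eta<n^{-a}$. ∎

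When $b\le a$, Theorem 2 stops short of the order $n^{-s/d}$. To go further, we combine adaptive subdivision [3] with weights of rapidly decreasing size. Weights of this kind were used by Somorjai [18] for Müntz rationals.

**Theorem 3.** *For all $n\ge2$ and $\theta\ge0$,*
$$\rho_n(n^{-\theta})\le C\,n^{-s/d+C\exp(-c\theta)}.$$

*Proof.* Let $n=2^{Jd}$, let $u$ be an integer with $1\le u\le J$, and put $\varepsilon=2^{-(J-u)s}$ and $\gamma=bp/2$. For $f\in\mathscr F$, write $g_j=f_0+\dots+f_j$. Call $K\in\mathscr D_j$ *bad* if $\|f-g_j\|_{C(K)}>\varepsilon$. By (A) and Minkowski's inequality,
$$\sum_{K\in\mathscr D_j}\|f-g_j\|_{C(K)}^p\le C2^{-jdbp}.$$
Thus at level $j=J-u+i$ there are at most $Cn2^{-2\gamma di}$ bad cubes.

Define $i_0=u$, $i_{l+1}=\lceil(1+\gamma)i_l\rceil$, and $j_l=J-u+i_l$. Let $L$ be the first index for which $Cn2^{-2\gamma di_L}<1$. Then $L\le C(1+\log(J/u))$.

Let $U_l$ be the union of the cubes of $\mathscr D_{j_l}$ which meet a bad cube of that level, and let $U_{-1}=\Omega$. Then $U_L$ is empty, and for $0\le l<L$ the set $U_l$ contains at most $Cn2^{-\gamma di_l}$ nodes of $Z_{j_{l+1}}$. Let $\mathscr A_{l+1}\subseteq S_{j_{l+1}}$ be given by Lemma 1 with $m=\lceil Cn2^{-\gamma di_l}\rceil$, and put $\mathscr A_0=S_J$. The space $\mathscr P=\mathscr Q=\sum_{l=0}^L\mathscr A_l$ does not depend on $f$, and its dimension is at most
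$$Cn+Cn\sum_l i_l2^{-\gamma di_l}\le Cn .$$

Let $Q_l^*$ be the continuous piecewise multilinear function on $\mathscr D_{j_l}$ which is 0 at the vertices of bad cubes and 1 at all other vertices. Put $P_l^*=Q_l^*g_{j_l}$. Then
$$0\le Q_l^*\le1,\qquad Q_l^*=1\ \text{ off }U_l,\qquad |P_l^*-fQ_l^*|\le\varepsilon Q_l^* .$$
There are $P_l,Q_l\in\mathscr A_l$, bounded by $C$ on $\Omega$, which agree with $P_l^*,Q_l^*$ on $U_{l-1}$. For $l=0$ this is clear. For $l\ge1$, apply Lemma 1 to the nodal vectors of $P_l^*$ and $Q_l^*$, with their entries outside $U_{l-1}$ replaced by zero. Set
$$P=\sum_{l=0}^L\lambda^lP_l,\qquad Q=\sum_{l=0}^L\lambda^lQ_l,$$
where $\lambda=c\varepsilon$ and $c$ is small.

Given $x\in\Omega$, let $l$ be the first index with $x\notin U_l$. The terms with index at most $l$ agree at $x$ with the starred terms, and their contribution $Q'$ to $Q(x)$ is at least $\lambda^l$. The remaining terms of each sum total at most $C\lambda^{l+1}$ in absolute value. Hence $Q'/2\le Q(x)\le3$, and
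$$|P(x)-f(x)Q(x)|\le\varepsilon Q'+C\lambda^{l+1}\le C\varepsilon Q(x).$$
After division of $P$ and $Q$ by 3, the denominator lies between $\lambda^L/6\ge n^{-C_1(1+\log(J/u))}$ and 1, for some constant $C_1$. The error is at most $Cn^{-s/d}2^{us}$.

If $\theta\ge C_1$, the theorem follows on choosing $u=\lceil Je^{1-\theta/C_1}\rceil$. If $\theta<C_1$, it follows from the boundedness of $\rho_n$. ∎

We next show that, for $b<a$, the long succession of scales in this proof cannot be avoided. Some notation and two lemmas are needed.

Let $n$ be large, $\Lambda=\log n$, and $\sigma=e^{-2\Lambda^2}$. For a finite set $X$, a subset $Y$, and a function $g$ on $X$, put
$$\|g\|_Y^2=|X|^{-1}\sum_{x\in Y}g(x)^2,\qquad [g]_Y^2=\|g\|_Y^2+\sigma^2\|g\|_X^2 .$$
For a linear space $W$ of functions on $X$, let $G_W(Y)$ be the matrix of the form $\|\cdot\|_Y^2$ in a basis of $W$ orthonormal for $\|\cdot\|_X$. Define
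$$\Phi_W(Y)=\log\det(\mathrm{Id}+\sigma^{-2}G_W(Y)),$$
with $\Phi_W=0$ if $W=\{0\}$. This quantity is nondecreasing in $Y$ and lies between 0 and $5\Lambda^2\dim W$. If $Y$ and $E$ are disjoint, then
$$\Phi_W(Y\cup E)-\Phi_W(Y)=\sum_i\log(1+\mu_i), \tag{2}$$
where the $\mu_i\ge0$ are the eigenvalues of $\|\cdot\|_E^2$ relative to $[\cdot]_Y^2$ on $W$.

In the two lemmas, $X$ is partitioned into *cells* of equal cardinality, and $W$ and $V$ are spaces of functions on $X$ with
$$\dim W\le2n,\qquad \dim V\le\tau n,\qquad 0<\tau\le1/11 .$$
Put $\Psi=\Lambda^2(\Phi_W+\Phi_V/\tau)$, so that $0\le\Psi\le15n\Lambda^4$. A union of cells is *stable* if the removal of any one of its cells lowers $\Psi$ by at most 1. To *stabilize* a union of cells is to remove offending cells one at a time until it is stable. This is akin to the reduction of leverage scores by reweighting in [5].

**Lemma 4.** *Let $B\subseteq X$ consist of $N\ge60n\Lambda^5$ cells. Suppose it is partitioned into $M\ge4\Lambda$ sub-blocks of equal cardinality, each a union of cells. Let $E\subseteq B$ be a union of cells with $|E|\ge\alpha|B|$, where $\alpha\ge1/\Lambda$. Then there are a sub-block $B'$, unions of cells $Y\subseteq E\setminus B'$ and $E'\subseteq E\cap B'$, and a subspace $V'\subseteq W$ such that*

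(i) *$Y$ is stable, $|Y|\ge\alpha|B|/4$, and $|E'|\ge\alpha|B'|/4$;*

(ii) *$\dim V'\le60n\Lambda^3/M$;*

(iii) *for each $g\in W$ there is $v\in V'$ with $\|g-v\|_{E'}\le[g]_Y$ and $\sigma\|v\|_X\le[g]_Y$.*

*Proof.* Let $Y^0$ be obtained by stabilizing $E$, and put $M'=\lceil\alpha M/4\rceil$. For $t=1,\dots,M'$, let $B^t$ be a sub-block containing the most points of $Y^{t-1}$, and obtain $Y^t$ by stabilizing $Y^{t-1}\setminus B^t$.

The function $\Psi$ never increases during this process, and it drops by more than 1 at each removal of an offending cell. All the stabilizations together therefore remove at most $15n\Lambda^4\le\alpha N/4$ cells. The sub-blocks $B^t$ contain at most $(\alpha/4+1/M)|B|\le\alpha|B|/2$ points in all. Thus $|Y^t|\ge\alpha|B|/4$ throughout, and consequently $|Y^{t-1}\cap B^t|\ge\alpha|B^t|/4$.

For some $t$ we have
$$\Phi_W(Y^{t-1})-\Phi_W(Y^t)\le10n\Lambda^2/M'\le40n\Lambda^3/M .$$
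Take $B'=B^t$, $Y=Y^t$, and $E'=Y^{t-1}\cap B^t$. Then (i) holds, and $Y\cup E'\subseteq Y^{t-1}$.

Apply (2) to $Y$ and $E'$, and let $V'$ be spanned by the eigenvectors with $\mu_i>1$. Then $(\log2)\dim V'\le40n\Lambda^3/M$, which gives (ii). Finally, let $v$ be the projection of $g$ onto $V'$, orthogonal for $[\cdot]_Y$. Then $\|g-v\|_{E'}\le[g-v]_Y\le[g]_Y$, and $\sigma\|v\|_X\le[v]_Y\le[g]_Y$. ∎

**Lemma 5.** *If $n$ exceeds an absolute constant, then every stable union $Y$ of at most $N$ cells contains a union $T$ of at most $2\tau N$ cells such that*
$$\|g\|_T\le[g]_{Y\setminus T}\qquad(g\in W), \tag{3}$$
$$\|v\|_Y\le(2/\tau)^{1/2}\big(\|v\|_T+\sigma\|v\|_X\big)\qquad(v\in V). \tag{4}$$

*Proof.* Let $I$ be a cell of $Y$. Apply (2) to $Y\setminus I$ and $I$, and use stability and the inequality $\mu/(1+\mu)\le\log(1+\mu)$. This gives
$$\|g\|_I^2\le\Lambda^{-2}[g]_Y^2\quad(g\in W),\qquad \|v\|_I^2\le\tau\Lambda^{-2}[v]_Y^2\quad(v\in V).$$

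Put each cell of $Y$ into $T$ independently with probability $\tau$. On $W$, and separately on $V$, let $S$ be the matrix of the form $\|\cdot\|_T^2+\tau\sigma^2\|\cdot\|_X^2$ in a basis orthonormal for $[\cdot]_Y$. Its expectation is $\tau\,\mathrm{Id}$. The nonrandom term can be split into summands of arbitrarily small norm. Thus (D) applies with $\omega=\Lambda^{-2}$ on $W$, and with $\omega=\tau\Lambda^{-2}$ on $V$.

Except with probability $2n2^{-\Lambda^2/2}+ne^{-\Lambda^2/8}$, we therefore have, for all $g\in W$ and $v\in V$,
$$\|g\|_T^2\le\tfrac12[g]_Y^2,\qquad \|v\|_T^2+\tau\sigma^2\|v\|_X^2\ge\tfrac\tau2[v]_Y^2 .$$
These inequalities imply (3) and (4). By Markov's inequality, $T$ has at most $2\tau N$ cells with probability at least $1/2$. For large $n$, some $T$ meets all the requirements. ∎

**Theorem 6.** *Suppose $b<a$. Then for all $n\ge2$ and $\theta\ge0$,*
$$\rho_n(n^{-\theta})\ge c\,(\log n)^{-C}\,n^{-s/d+\exp(-C(1+\theta))}.$$

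*Proof.* The proof has four steps.

*Step 1. The parameters and the data set.* Fix an integer $h\ge4$ with $(a-b)h\ge a+1$, and put
$$C_0=(d+5)b+5/p+3a+4,\qquad L=\lceil4\theta\rceil+4 .$$
Let $u$ be the largest integer with $2^{duh^L}\le n^{1/16}$, and set
$$\Delta=2^{du}\Lambda^{-C_0},\qquad \varepsilon=\Delta n^{-s/d},\qquad \eta=n^{-\theta}.$$
Since $2^{du}\ge2^{-d}n^{h^{-L}/16}$, it suffices to prove that $\rho_n(\eta)\ge c\varepsilon$. If $\Delta<1$, or if $n$ is bounded, this follows from Theorem 2(i). We may therefore assume that $\Delta\ge1$ and that $n$ is larger than a constant depending only on $\mathscr F$. Then $u\ge1$, and hence
$$4^L\le h^L\le\Lambda,\qquad \eta\ge e^{-\Lambda^2},\qquad n^{-s/d}\le\varepsilon\le n^{-7/16}.$$

Put $k_0=0$ and $k_l=uh^l$ for $1\le l\le L$. Let $k$ be the least integer for which $N=2^{d(k-L-1)}$ is at least $60n\Lambda^5$. Then
$$k>k_L,\qquad N\le Cn\Lambda^5,\qquad 2^{dk}\le Cn\Lambda^{d+5}.$$
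Let
$$\mathscr G=\{k_0,\dots,k_L,\ k+k_0,\dots,k+k_{L-1}\}.$$
Let $X$ consist of the points whose coordinates have the form $\sum_{i=1}^{k+k_{L-1}}e_i2^{-i}$, where $e_i\in\{0,1\}$ and $e_{j+1}=0$ for every $j\in\mathscr G$.

A nonempty intersection of $X$ with a half-open dyadic cube will be called a *block of generation $l$* if the side is $2^{-k_l}$. It will be called a *cell of generation $l$* if the side is $2^{-k-k_l}$. Because of the zero digits, the bump $\phi_K$ of the corresponding cube, restricted to $X$, is the characteristic function of the block or cell. We denote this bump by $\phi_B$ or $\phi_I$.

All blocks of one generation have the same cardinality, as do all cells of one generation. Every block is a union of cells of any given generation. By counting free digits, we see that a block of generation $l<L$ contains $N$ cells of generation $l$, and that a block of generation $l-1$ contains
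$$M_l=2^{d(k_l-k_{l-1}-1)}$$
blocks of generation $l$. Here $2^{-d}\Lambda^{C_0}\le M_l\le n^{1/16}$. In particular, $M_l\ge4\Lambda$. Put $\tau_0=1/11$ and $\tau_l=60\Lambda^3/M_l$ for $l\ge1$, so that $n^{-1/16}\le\tau_l\le1/11$.

*Step 2. The function.* Let spaces $\mathscr P$ and $\mathscr Q$ of dimension at most $n$ be given. Put $A=n^{-1/16}$, and let
$$W_l=\{(P-lAQ)|_X:P\in\mathscr P,\ Q\in\mathscr Q\}.$$
Start with $B_0=E_0=X$ and $V_0=\{0\}$. For $l=0,\dots,L-1$ in turn, apply Lemma 4 with the cells of generation $l$, the blocks of generation $l+1$ as sub-blocks, and
$$(B,E,W,V,\tau,\alpha)=(B_l,E_l,W_l,V_l,\tau_l,4^{-l}).$$
Denote the resulting $Y,B',E',V'$ by $Y_l,B_{l+1},E_{l+1},V_{l+1}$. Parts (i) and (ii) of the lemma supply the hypotheses for the next application. We have $Y_l\subseteq E_l\setminus B_{l+1}$, and
$$|Y_l|\ge4^{-L}n^{-1/16}|X|\ge|X|/n .$$

For $1\le l<L$, choose $T_l\subseteq Y_l$ by Lemma 5, applied to $W_l$, $V_l$, and $\tau_l$. Let $T_0$ be empty. Put
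$$H_l=12\varepsilon\tau_l^{-1/2}\le H:=12\varepsilon n^{1/32},$$
and define
$$f=\sum_{l=1}^{L-1}\Big(A\phi_{B_l}+H_l\sum_{I\subseteq T_l}\phi_I\Big),$$
where the inner sum runs over cells of generation $l$.

We check that $f\in\mathscr F$. By (B), and since $b<1/2$, each plateau $A\phi_{B_l}$ has norm at most $CA2^{k_ldb}\le Cn^{-1/32}$. The $l$th family of peaks has norm at most
$$\begin{aligned}
CH_l2^{(k+k_l)db}(\tau_lN)^{1/p}&\le C\Delta\,\Lambda^{(d+5)b+5/p}\,2^{k_ldb}\,\tau_l^{\,a}\\
&\le C\Delta\,\Lambda^{C_0-4}\,2^{-d((a-b)k_l-ak_{l-1})}\le C\Lambda^{-4}.
\end{aligned}$$
The last inequality holds because $(a-b)k_l-ak_{l-1}\ge u$. This is where the hypothesis $b<a$ is essential. Since $L\le\Lambda$, we obtain $\|f\|_*\le1$ for large $n$.

On $X$ we have $0\le f\le LA+H\le1$. On $Y_l$, the function $f$ equals $lA+H_l$ at points of $T_l$ and $lA$ at all other points.

*Step 3. The drop from one plateau to the next.* Suppose that $P\in\mathscr P$ and $Q\in\mathscr Q$ satisfy $\eta\le Q\le1$ and $|f-P/Q|\le\varepsilon$ on $X$. Write
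$$P_l=P-lAQ,\qquad x_l=\|Q\|_{Y_l}.$$
Then $|P_l|\le2$ on $X$, and $\eta n^{-1/2}\le x_l\le1$. In particular $2\sigma\le\varepsilon x_l$, by the choice of $\sigma$. The description of $f$ on $Y_l$ now gives
$$[P_l]_{Y_l}\le3Hx_l,\qquad [P_l]_{Y_l\setminus T_l}\le2\varepsilon x_l. \tag{5}$$

Fix $l$ with $1\le l<L$. On $T_l$ we have $P_l\ge H_lQ/2$. By (3) and (5), the denominator must therefore be small at the peaks:
$$\|Q\|_{T_l}\le4\varepsilon x_l/H_l=\tau_l^{1/2}x_l/3. \tag{6}$$

On the other hand, $Q$ is close on $Y_l$ to the small space $V_l$. Indeed, apply Lemma 4(iii) at stage $l-1$ to the function $P_{l-1}=P_l+AQ$. Together with (5), this gives $v\in V_l$ with
$$\|AQ-v\|_{Y_l}\le\xi,\qquad \sigma\|v\|_X\le\xi,\qquad\text{where }\ \xi=3H(x_{l-1}+x_l).$$
Using (4) and then (6), we find that
$$Ax_l\le\|v\|_{Y_l}+\xi\le(2/\tau_l)^{1/2}\big(A\|Q\|_{T_l}+2\xi\big)+\xi\le\tfrac12Ax_l+4\tau_l^{-1/2}\xi .$$
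Therefore
$$x_l\le24A^{-1}\tau_l^{-1/2}H(x_{l-1}+x_l)\le288\,n^{-5/16}(x_{l-1}+x_l).$$
For large $n$ it follows that $x_l\le n^{-1/4}x_{l-1}$.

*Step 4. Conclusion.* Iterating the last inequality, we obtain
$$n^{-\theta-1/2}\le x_{L-1}\le n^{-(L-1)/4}\le n^{-\theta-3/4},$$
which is a contradiction. Thus every admissible quotient has error greater than $\varepsilon$ for $f$. Since $\mathscr P$ and $\mathscr Q$ were arbitrary, $\rho_n(\eta)\ge\varepsilon$. ∎

We can now say how small the denominators must be allowed to become. Fix a sufficiently large constant $C_*$, and define
$$\kappa_n=\inf\{1/\eta:\ 0<\eta\le1,\ \rho_n(\eta)\le C_*n^{-s/d}\}.$$
In the following statement, the constants may also depend on $C_*$.

**Corollary 7.** (i) *There is a fixed $\theta$ for which $\rho_n(n^{-\theta})=n^{-s/d+o(1)}$ if and only if $b\ge a$. The least such $\theta$ is then $a$.*

(ii) *If $b>a$, then $\kappa_n\asymp n^a$.*

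(iii) *If $b<a$, then $\log\kappa_n\asymp\log n\,\log\log n$ for large $n$.*

*Proof.* For (i), if $b\ge a$, apply Theorem 2(i), and apply Theorem 2(ii) with $\nu<a$ arbitrarily close to $a$. If $b<a$, apply Theorem 6. Part (ii) follows from Theorem 2.

For (iii), take $\theta=C'\log\log n$ in Theorem 3. If $C'$ is large, the factor $n^{C\exp(-c\theta)}$ is bounded. Next take $\theta=c'\log\log n$ in Theorem 6. If $c'$ is small, we obtain
$$n^{s/d}\rho_n(n^{-\theta})\ge c(\log n)^{-C}\exp\big(c\sqrt{\log n}\big),$$
which tends to infinity. Monotonicity in $\eta$ completes the proof. ∎

## 4. An Example and Conclusions

Consider the unit ball of $W_p^d([0,1]^d)$ with $1<p<2$. When $d=1$, this is a class of functions with one derivative in $L_p$. The optimal order is $1/n$, and the threshold falls at $p=4/3$ in every dimension.

For $p=3/2$, Theorem 2 gives
$$\rho_n(\eta)\asymp n^{-1}+\eta n^{-5/6},$$
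so that denominators which vary by a factor of $n^{1/6}$ are enough. For $p=5/4$, the same theorem gives $\rho_n(\eta)\asymp\eta n^{-7/10}$ as long as $\eta\ge n^{-\nu}$ for a fixed $\nu<1/5$. Extrapolation would suggest that $\eta=n^{-3/10}$ yields the order $1/n$. By Theorem 6, neither this nor any other power of $n$ does so.

These results apply to the family used in [13], where $Q=\sum q_i\psi_i$, $\max|q_i|=1$, and $Q\ge\eta$. The denominators in Theorem 2(ii) are combinations of the hat functions of a uniform grid, and for this basis the two normalizations give the same quotients. For any basis with $|\psi_i|\le1$, we have $\eta/n\le Q/n\le1$, so that Theorem 6 applies with $\theta+1$ in place of $\theta$. Moreover, the lower estimates use only values on finite sets, and hence concern discrete data as well. We observe in particular that, under our normalization, a fixed $\eta$ improves the worst-case error of the best linear spaces only by a constant factor, of order $\eta$, as $n\to\infty$.

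Some questions remain. The numerator spaces in Theorem 2, and both spaces in Theorem 3, depend on (C) and are not explicit. For $b=a$, we have not determined the order of $\kappa_n$. For $b<a$, we have not found the exact error exponent as a function of $\theta$ beyond the range of Theorem 2, nor the constant in Corollary 7(iii).
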